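# Sharp Lower Bounds for G-Utility Maximization with Finitely Many Trades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Song, Wang and Yuan [4] maximized logarithmic G-utility in a market where the stock return contains a multiple of the quadratic variation of a G-Brownian motion. Their strategy trades continuously. We determine how much G-utility must be lost when only $n$ trades are allowed, at freely chosen stopping times. Assume that the worst-case variance lies strictly inside the uncertainty interval and that the optimal constant proportion lies in $(0,1)$. If the investor may draw her strategy from $k$ candidates by a lottery independent of the market, the least loss has the exact order
$$\frac1{\sqrt{nk}}+\frac{(\ln n)^2}{n},$$
uniformly in $n\ge2$ and $1\le k\le\infty$. Without a lottery the classical rate $1/n$ therefore deteriorates to $n^{-1/2}$. The term $(\ln n)^2/n$ remains even if the investor is told the true model. Under corresponding assumptions, the result extends to a stochastic interest model and to power utility with risk aversion greater than one.

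**Keywords:** G-Expectation, G-Utility, Discrete Trading, Randomized Strategy, Lower Bound.

**JEL Classification:** D81, G11.

## 1. Introduction

Whether a coin toss can protect a decision maker against uncertainty is an old question. Under a known probability it is useless, since a lottery over actions is never better than the best of them. Raiffa [20] observed that this changes when probabilities are unknown. Max-min preferences have another special feature: the objective may have a kink at the optimal portfolio, as in Dow and Werlang [9] and Illeditsch [14]. This paper shows that these two features together determine the cost of trading finitely often under volatility uncertainty.

Peng's G-expectation [18] is a natural framework for this uncertainty, and Epstein and Ji [10] used it to model joint ambiguity about drift and volatility. Chen, Song, Wang and Yuan [4] considered a stock with return $\mu\,dt+\sigma\,dB_t+c\,d\langle B\rangle_t$ and derived a log-optimal strategy by a G-martingale approach. Neufeld and Nutz [17] showed that constant proportions are optimal in a wide class of such robust problems. These solutions all require continuous trading.

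For a single diffusion model, the price of giving up continuous trading is well understood. The loss from $n$ trades has order $1/n$, and the loss from a fee $\varepsilon$ per trade has order $\varepsilon^{1/2}$. See Rogers [22], Atkinson and Wilmott [2] and Altarovici et al. [1]. Fukasawa [11] and Cai, Rosenbaum and Tankov [3] proved general lower bounds for the associated tracking problems. The work [3] is the closest to ours. It allows any homogeneous penalty for the tracking error, and its scaling for a penalty of degree one agrees with our rate without lotteries. However, it fixes both the model and the penalty, so randomization plays no role. Under model uncertainty, Czichowsky and Huwyler [5] and Perninge [19] established existence results for problems with trading or intervention costs. We do not know of earlier sharp rates for the problem studied here.

We work in the market of [4], assuming that $(\mu-r)/c$ lies strictly between the extreme variances and that $2c/\sigma^2<1$. The results are as follows.

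| Investor | Least worst-case loss |
|---|---|
| $n$ equally spaced dates, with or without a lottery | $\text{const}\cdot n^{-1/2}+O(1/n)$, with an explicit constant |
| $n$ trades at stopping times, no lottery | order $n^{-1/2}$ |
| $n$ trades, lottery with $k$ outcomes | order $(nk)^{-1/2}+(\ln n)^2/n$ |
| $n$ trades, arbitrary lottery or known model | order $(\ln n)^2/n$ |

The main step is the lower bound $(\ln n)^2/n$. We construct one stochastic volatility model in which the variance responds to past returns on about $\ln n$ time scales. Every scale harms an investor who does not trade, while the gain from one trade stays bounded as scales are added. Dekel et al. [6] used a different multiscale adversary for bandits with switching costs. Our matching strategy adapts the randomized telescoping sums of multilevel Monte Carlo, due to Giles [12], McLeish [16] and Rhee and Glynn [21]. A squared logarithm also appears in the critical case of the upper bound in [12].

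Section 2 collects preliminaries and Section 3 states the main theorem. Section 4 proves the lower bounds. Section 5 constructs the strategy and treats fees and fixed dates. Section 6 gives two generalizations, and Section 7 concludes.

## 2. Preliminaries

Fix $T>0$ and $0<\underline\sigma<\overline\sigma$. Let $B$ be the canonical process on $\Omega=C_0([0,T];\mathbb R)$. Let $\mathcal P$ be the set of laws under which $B$ is a martingale with
$$d\langle B\rangle_t=v_t\,dt,\qquad \underline\sigma^2\le v_t\le\overline\sigma^2 .$$
Its elements are called priors. The G-expectation and its conjugate have the representations
$$\mathbb E[\xi]=\sup_{P\in\mathcal P}E_P[\xi],\qquad \mathcal E[\xi]=\inf_{P\in\mathcal P}E_P[\xi];$$
see [7, 8]. We take these formulas as definitions for measurable $\xi$. The set $\mathcal P$ is convex. It contains the law of $\int\sqrt v\,dW$ for every Brownian motion $W$ and progressive $v$ with values in $[\underline\sigma^2,\overline\sigma^2]$.

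A property holds quasi-surely (q.s.) if it holds almost surely under every prior. We use the natural filtration of $B$, augmented by the sets that are null under every prior. Write $q_t=\langle B\rangle_t$, which can be defined pathwise [15], and $\rho_t=1/v_t$.

The following constant is needed only for fixed trading dates. It can be computed from Hu's solution [13] of the G-heat equation with cubic initial condition.

**Lemma 2.1.** *Take the horizon to be $1$ and let $\underline\sigma^2<\hat v<\overline\sigma^2$. Then*
$$\kappa:=\min_{z\in\mathbb R}\big(\mathbb E[B_1^3+zB_1^2]-z\hat v\big)=\sup\{E_P[B_1^3]:P\in\mathcal P,\ E_P[B_1^2]=\hat v\}>0 .$$

*Proof.* The function $f(v)=\sup\{E_P[B_1^3]:E_P[B_1^2]=v\}$ is bounded and concave on $[\underline\sigma^2,\overline\sigma^2]$, and $\mathbb E[B_1^3+zB_1^2]=\sup_v(f(v)+zv)$. The minimum is therefore $f(\hat v)$, attained when $-z$ is a supergradient of $f$ at $\hat v$.

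For positivity, take $v_t=\hat v+d\,\mathrm{sgn}(B_{1/2})1_{\{t>1/2\}}$ with $d>0$ small. Then $E_P[B_1^2]=\hat v$ and $E_P[B_1^3]=3E_P\int_0^1B_tv_t\,dt=\frac32d\,E_P|B_{1/2}|>0$. ∎

Below, $C$ denotes a positive constant that depends only on the model parameters and may change from line to line. We write $f\asymp g$ if $g/C\le f\le Cg$. Integrals without limits are over $[0,T]$.

## 3. Problem Formulation with Finitely Many Trades

As in [4], the bond earns the rate $r$ and the discounted stock price satisfies
$$dS_t=S_t(m\,dt+\sigma\,dB_t+c\,dq_t),\qquad S_0=1,$$
where $m=\mu-r$, $\sigma$ and $c$ are positive constants. A *pure strategy* is a progressive proportion process $\pi$ with $\int\pi_t^2dt<\infty$ q.s. We require neither boundedness nor quasi-continuity. Discounted wealth solves $dX_t/X_t=\pi_t\,dS_t/S_t$ with $X_0=x_0>0$, and the G-utility is $\mathcal E[\ln X_T]$.

Unless stated otherwise, we assume
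$$\underline\sigma^2<\hat v:=\frac mc<\overline\sigma^2,\qquad \hat\pi:=\frac{2c}{\sigma^2}\in(0,1).\tag{3.1}$$
Set $a_t=c-m\rho_t$. This process is bounded uniformly over priors, and
$$dS_t/S_t=\sigma\,dB_t+(\sigma^2\hat\pi-a_t)\,dq_t .\tag{3.2}$$
By (3.1),
$$a_0:=\min\{c-m/\overline\sigma^2,\ m/\underline\sigma^2-c,\ \sigma^2/4\}>0,$$
and each $a\in[-a_0,a_0]$ corresponds to an allowed variance $m/(c-a)$.

Let $\hat X$ be the wealth of the constant proportion $\hat\pi$. For a pure strategy put
$$y_t=\pi_t-\hat\pi,\qquad \Gamma_t=X_t/\hat X_t,\qquad L_P(\pi)=-E_P[\ln\Gamma_T].$$

**Lemma 3.1.** *For every prior and every pure strategy,*
$$L_P(\pi)=E_P\int\Big(a_ty_t+\frac{\sigma^2}2y_t^2\Big)dq_t\in(-\infty,\infty].\tag{3.3}$$
*While the number of shares is constant,*
$$dy_t=b(y_t)\,dB_t+\alpha_t\,dq_t,\tag{3.4}$$
*where $b(y)=\sigma(\hat\pi+y)(1-\hat\pi-y)$ and $\alpha_t=-b(y_t)(a_t/\sigma+\sigma y_t)$.*

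*Proof.* By (3.2) and Itô's formula,
$$d\ln\Gamma=\sigma y\,dB-\big(ay+\tfrac{\sigma^2}2y^2\big)dq .\tag{3.5}$$
This gives (3.3) if $E_P\int y^2dq<\infty$. Otherwise, let $M$ be the stochastic exponential of $\frac\sigma4\int_0^\cdot y\,dB$. Then $\ln\Gamma_T\le4\ln M_T+C-\frac{\sigma^2}4\int y^2dq$ and $E_P[M_T]\le1$, so both sides of (3.3) are infinite.

When the number of shares is constant, $\pi$ is a constant multiple of $S/X$. Hence $d\pi=\pi(1-\pi)(dS/S-\sigma^2\pi\,dq)$, which is (3.4). ∎

Write $b_0=b(0)>0$. Since $\hat\pi=2c/\sigma^2$,
$$\ln\hat X_T=V+\sigma\hat\pi B_T,\qquad V:=\ln x_0+m\hat\pi T .$$
Thus $L_P(\pi)=V-E_P[\ln X_T]$. The proportion $\hat\pi$ has zero loss under every prior, and no strategy has negative loss when $a\equiv0$. So $V$ is the maximal G-utility. The strategy $(m\rho_t+c)/\sigma^2$ of [4] corresponds to $y=-a/\sigma^2$ and also has G-utility $V$.

**Definition 3.2.** A pure strategy is *discrete* if its number of shares $\pi X/S$ is q.s. a right-continuous step function with finitely many jumps. The number $N$ of jumps in $(0,T]$ is its number of trades. Let $\Pi_n$ be the set of discrete strategies with $N\le n$ q.s.

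A *$k$-lottery* consists of pure strategies $\pi^1,\dots,\pi^k$ and probabilities $w_1,\dots,w_k$. Its loss under $P$ is $L_P=\sum_iw_iL_P(\pi^i)$. For $k=\infty$ we allow any jointly measurable family indexed by a probability space.

In this definition the outcome of the lottery is independent of the market. The worst prior may depend on the lottery, but not on its outcome. Define
$$\mathcal L(n,k)=\inf_{k\text{-lotteries on }\Pi_n}\ \sup_{P\in\mathcal P}L_P,\qquad \underline{\mathcal L}(n)=\sup_{P\in\mathcal P}\ \inf_{\pi\in\Pi_n}L_P(\pi).$$
In particular, $\mathcal L(n,1)=V-\sup_{\pi\in\Pi_n}\mathcal E[\ln X_T]$. The quantity $\underline{\mathcal L}(n)$ is the worst shortfall from $V$ of an investor who is told the prior in advance. Clearly
$$\underline{\mathcal L}(n)\le\mathcal L(n,\infty)\le\mathcal L(n,k).\tag{3.6}$$

**Theorem 3.3.** *Under (3.1), uniformly in $n\ge2$ and $k\in\{1,2,\dots,\infty\}$,*
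$$\mathcal L(n,k)\asymp\frac1{\sqrt{nk}}+\frac{(\ln n)^2}n,\qquad \underline{\mathcal L}(n)\asymp\frac{(\ln n)^2}n .$$

## 4. Two Lower Bounds with Log-Utility

Fix $\chi\in C^2(\mathbb R)$ with $\chi(y)=y$ for $|y|\le1$, $\chi(y)=0$ for $|y|\ge2$, and $0\le\chi(y)/y\le1$ for $y\neq0$. Then $|y-\chi(y)|\le y^2$.

Both proofs use the following observation. Suppose that $|\Psi|\le A$, that $\Psi$ has at most $N$ jumps, and that $d\Psi=D\,dq+H\,dB$ between jumps, with $D$ and $H$ bounded. Taking expectations gives
$$E_P\int D\,dq\le2A(1+E_P[N]).\tag{4.1}$$
We call $D$ the drift of $\Psi$.

In the first bound, the variance reacts to the average position of the lottery.

**Proposition 4.1.** *There is $C$ with the following property. For every $0<h\le1/C$ and every finite lottery on discrete strategies with trade counts $N^1,\dots,N^k$, some prior $P$ satisfies*
$$L_P\ge\frac hC-Ch^3\Big(1+\sum_{i=1}^kE_P[N^i]\Big).$$

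*Proof.* Put
$$z=\sum_iw_i\chi(y^i),\qquad Q=\sum_iw_i(y^i)^2,\qquad N=\sum_iN^i .$$
Then $|z|\le2$ and $z$ has at most $N$ jumps. By (3.4), between jumps $dz=\beta\,dB+\beta'dq$, where $|\beta|+|\beta'|\le C$ and $\beta=\sum_iw_i(\chi'b)(y^i)$. The function $\chi'b$ is Lipschitz and equals $b_0$ at zero. Hence $|\beta-b_0|\le C\sqrt Q$, and
$$\beta^2\ge b_0^2/2-CQ.\tag{4.2}$$

Let $\delta=h^4$ and $[t]=\delta\lfloor t/\delta\rfloor$. Construct $P$ successively on the intervals $[l\delta,(l+1)\delta)$ by taking $a_t=a_0$ if $z_{[t]}\ge0$, and $a_t=-a_0$ otherwise. This is a finite recursion, because $z_{l\delta}$ is q.s. a Borel function of the path up to time $l\delta$. We may assume $E_P[N]<\infty$.

A jump of $z$ affects $z_t-z_{[t]}$ for a time of at most $\delta$. Therefore
$$E_P\int|z_t-z_{[t]}|\,dt\le C\sqrt\delta+4\delta E_P[N].$$
Moreover, $a_tz_t\ge a_0|z_t|-2a_0|z_t-z_{[t]}|$ and $|\sum_iw_iy^i-z|\le Q$. Since $a_0\le\sigma^2/4$, formula (3.3) gives
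$$L_P\ge a_0E_P\int(|z|+Q)\,dq-Ch^2-Ch^4E_P[N].\tag{4.3}$$

Now take $\Psi=-h^3\cos(z/h)$. By $\cos u\ge1-|u|$ and (4.2), its drift satisfies
$$\frac h2\beta^2\cos\frac zh+h^2\beta'\sin\frac zh\ \ge\ \frac{b_0^2h}4-C(|z|+Q)-Ch^2 .$$
Hence (4.1) yields
$$E_P\int(|z|+Q)\,dq\ge h/C-Ch^2-Ch^3(1+E_P[N]).$$
Insert this in (4.3). For small $h$, the terms of order $h^2$ are absorbed by the first term. ∎

The second bound uses a prior that does not depend on the strategy.

**Proposition 4.2.** *There is $C$ such that for every integer $J\ge C$, one prior $P_J$ satisfies*
$$L_{P_J}(\pi)\ge\frac{J4^{-J}}C-C\,16^{-J}\big(1+E_{P_J}[N]\big)$$
*for all discrete strategies $\pi$.*

*Proof.* **STEP 1: Constructing the prior.**

For $1\le j\le J$ put
$$\theta=4^{-J},\qquad s_j=2^{-j},\qquad\lambda_j=s_j/\theta .$$
Note that $\theta\le s_j^2$. Let $\eta\in(0,a_0]$ be a constant, chosen below independently of $J$. For a Brownian motion $W$, consider the system
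$$
\begin{gathered}
d\xi_j=-\lambda_j^2\xi_j\,dq+\lambda_j(1-\xi_j^2)\,dB,\qquad\xi_j(0)=0,\\
a=\eta\sum_{j=1}^Js_j\xi_j,\qquad dB=\sqrt{\frac m{c-a}}\,dW,\qquad dq=\frac m{c-a}\,dt .
\end{gathered}\tag{4.4}
$$
To solve it, replace each $\xi_j$ in the coefficients by its projection on $[-1,1]$. The coefficients become Lipschitz. When $|\xi_j|\ge1$, the noise of $\xi_j$ vanishes and its drift points inward. So the solution stays in $[-1,1]^J$ and solves (4.4). Since $|a|\le a_0$, the law $P_J$ of $B$ is a prior. The $\xi_j$ are adapted to $B$, because they solve Lipschitz equations driven by $B$ and $q$. Write $E=E_{P_J}$.

The drift of $\xi_j^2$ is $\lambda_j^2\big((1-\xi_j^2)^2-2\xi_j^2\big)\le\lambda_j^2(1-3\xi_j^2)$. As $\xi_j^2$ is nonnegative and starts at zero, $E\int(1-3\xi_j^2)\,dq\ge0$. Thus
$$E\int(1-\xi_j^2)\,dq\ge\tfrac23E[q_T].\tag{4.5}$$

**STEP 2: A test process.**

Given a discrete strategy, define
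$$\Psi=\eta\theta^2\sum_{j=1}^J\xi_j\,\chi(u_j),\qquad u_j=y/s_j .$$
Only indices with $|u_j|<2$ contribute. Since $|\chi(u_j)|\le|u_j|$ and $u_{j+1}=2u_j$,
$$|\Psi|\le4\eta\theta^2.\tag{4.6}$$
It is essential that no factor $J$ appears here.

By (3.4) and (4.4), the drift of $\Psi$ is $\eta\sum_jD_j$, where
$$
\begin{aligned}
D_j={}&-s_j^2\xi_j\chi(u_j)+\theta(1-\xi_j^2)\chi'(u_j)b(y)\\
&+\theta^2\xi_j\Big(\frac{\chi'(u_j)\alpha}{s_j}+\frac{\chi''(u_j)b(y)^2}{2s_j^2}\Big).
\end{aligned}
$$
Both Itô coefficients of $\Psi$ vanish unless $|y|\le1$, and there $b(y)$ and $\alpha$ are bounded. So (4.1) applies.

**STEP 3: Comparing the drift with the loss.**

Put
$$e_j=s_j\xi_jy+D_j-\theta b_0(1-\xi_j^2).$$
If $|y|\le s_j$, then $\chi(u_j)=u_j$, $\chi'(u_j)=1$ and $\chi''(u_j)=0$. The term $s_j\xi_jy$ cancels, and
$$|e_j|\le\theta|b(y)-b_0|+C\theta^2/s_j\le C\theta s_j .$$
If $|y|>s_j$, then $\theta\le s_j^2$ gives
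$$|e_j|\le s_j|y|+C\big(s_j^2+\theta+\theta^2/s_j^2\big)\le Cs_j|y| .$$
The sum of all $s_j$ is at most $1$, and the sum of those below $|y|$ is at most $2|y|$. Hence
$$\sum_j|e_j|\le C_0(\theta+y^2),$$
where $C_0$ depends on neither $J$ nor $\eta$.

Choose $\eta=\min\{a_0,\sigma^2/(2C_0)\}$. Since $ay=\eta\sum_js_j\xi_jy$, we obtain for every value of $y$
$$ay+\frac{\sigma^2}2y^2+\eta\sum_jD_j\ \ge\ \eta\theta\Big(b_0\sum_j(1-\xi_j^2)-C_0\Big).$$
Integrate against $dq$ and use (3.3), (4.1), (4.5) and (4.6). This gives
$$L_{P_J}(\pi)\ge\eta\theta\big(\tfrac23b_0J-C_0\big)E[q_T]-8\eta\theta^2(1+E[N]).$$
As $q_T\ge\underline\sigma^2T$, the claim follows for $J\ge3C_0/b_0$. ∎

## 5. An Explicit Strategy Attaining the Lower Bounds

The linear term in (3.3) depends on a lottery only through its average position. We construct a lottery whose average position stays very close to $\hat\pi$, although each outcome trades rarely.

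Let $Z=\ln S$. For $0<h\le1$, let $Z^h_t$ be the last point of $h\mathbb Z$ visited by $Z$ up to time $t$. Let $M^h_t$ be the number of jumps of $Z^h$ in $(0,t]$. Then $|Z-Z^h|\le h$. If $h'$ is an integer multiple of $h$, every jump time of $Z^{h'}$ is a jump time of $Z^h$.

**Lemma 5.1.** *Let $K=\sigma^2\overline\sigma^2T+1$. Then $P(M_T^h>Kh^{-2})\le Ch^2$ for every prior $P$.*

*Proof.* At each jump of $Z^h$, the process $(Z-Z^h)^2$ falls from $h^2$ to $0$. Itô's formula gives
$$h^2M_T^h\le\sigma^2q_T+2\int(Z-Z^h)\,dZ .$$
The coefficients of $Z$ are bounded, so the integral has second moment at most $Ch^2$. Apply Chebyshev's inequality. ∎

From now on, a bar denotes the average over the lottery with the market path fixed.

**Proposition 5.2.** *Let $n\ge2$ and let $\ell\ge0$ be an integer with $4^\ell\le n$. There is a $4^\ell$-lottery on $\Pi_n$, with proportions in $(0,1)$, such that for every prior*
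$$L_P\le C\Big(\frac1{\sqrt{n4^\ell}}+\frac{(\ell+1)^2}n\Big),\qquad E_P\int\overline{y_t^2}\,dt\le C\,\frac{(\ell+1)^2}n .$$

*Proof.* Put $h^2=12K(\ell+1)/n$. If $h>1$, buying at proportion $\hat\pi$ and holding satisfies both bounds. So assume $h\le1$.

**STEP 1: Defining the lottery.**

Let $\nu$ be the power of two with $\ell+1\le\nu^2<4(\ell+1)$. Set
$$h_j=2^{-j}h,\quad k_j=4^j\quad(0\le j\le\ell),\qquad h_{\ell+1}=h_\ell/\nu,\quad k_{\ell+1}=4^\ell .$$
Draw $u$ uniformly from $\{0,\dots,4^\ell-1\}$. Let $\zeta^j_t$ be the indicator of the event $M^{h_j}_t\equiv u\pmod{k_j}$, and define
$$Y=Z-Z^{h_0}-\sum_{j=1}^{\ell+1}k_j\,\zeta^j\,\big(Z^{h_j}-Z^{h_{j-1}}\big).\tag{5.1}$$
The investor holds the proportion
$$\pi_t=F(Y_t),\qquad F(x)=\frac{\hat\pi e^x}{1-\hat\pi+\hat\pi e^x}.$$
While $Y-Z$ is constant, $\pi/(1-\pi)$ is proportional to $S$, so the holdings are constant. Trades therefore occur only at jumps of $Y-Z$. After her $n$-th trade the investor keeps her holdings until $T$. Each outcome is then in $\Pi_n$ and has $0<\pi<1$.

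**STEP 2: Counting trades.**

The $j$-th summand in (5.1) is constant on each interval where $M^{h_j}$ is constant. It is nonzero on at most $M_T^{h_j}/k_j+1$ of these intervals.

Let $A$ be the event that $M_T^{h_j}\le Kh_j^{-2}$ for all $0\le j\le\ell+1$. By Lemma 5.1, $P(A^c)\le Ch^2$. On $A$, for every $u$, the number of jumps of $Y-Z$ is at most
$$
\begin{aligned}
M_T^{h_0}+2\sum_{j=1}^{\ell+1}\Big(\frac{M_T^{h_j}}{k_j}+1\Big)&\le\frac K{h^2}(1+2\ell+2\nu^2)+2(\ell+1)\\
&\le\frac{12K(\ell+1)}{h^2}=n .
\end{aligned}
$$
Thus on $A$ we have $\pi=F(Y)$ throughout $[0,T]$, for every outcome.

**STEP 3: Estimating the loss.**

Each $k_j$ divides $4^\ell$, so $\overline{\zeta^j}=1/k_j$. The average of (5.1) telescopes:
$$|\overline Y|=|Z-Z^{h_{\ell+1}}|\le\frac h{2^\ell\nu}\le\sqrt{\frac{12K}{n4^\ell}} .$$
The $j$-th summand in (5.1) has absolute value at most $2k_jh_{j-1}\zeta^j\le4h\,2^j\zeta^j$. A sum of distinct powers of two is at most twice its largest term, so
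$$\Big(\sum_j2^j\zeta^j\Big)^2\le4\sum_j4^j\zeta^j .$$
Since $4^j/k_j\le4$, it follows that $\overline{Y^2}\le C(\ell+1)h^2$.

Both $|F'|$ and $|F''|$ are at most $1$. Hence on $A$,
$$\overline{y^2}\le\overline{Y^2},\qquad|\overline y|\le|\overline Y|+\overline{Y^2}.$$
Off $A$ we use $|y|\le1$. Both assertions now follow, because (3.3) gives $L_P=E_P\int(a\overline y+\frac{\sigma^2}2\overline{y^2})\,dq$. ∎

*Proof of Theorem 3.3.* For the upper bounds, apply Proposition 5.2 with $\ell=\lfloor\log_4\min(k,n)\rfloor$ and use (3.6).

For finite $k$, apply Proposition 4.1 with $h=\eta_1/\sqrt{nk}$, where $\eta_1$ is a small constant. Since $\sum_iN^i\le nk$, this gives $\mathcal L(n,k)\ge1/(C\sqrt{nk})$.

Finally, let $A_1$ be a large constant and let $J$ be the least integer with $J4^J\ge A_1n$. Then $J4^J\le8A_1n$ and $J\ge\ln n/\ln8$. For $A_1$ large, Proposition 4.2 applies and its negative term is at most half its positive term. Therefore
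$$\underline{\mathcal L}(n)\ge\frac{J^2}{C\,J4^J}\ge\frac{(\ln n)^2}{Cn}.$$
Together with (3.6), this completes the proof. ∎

The theorem has three economic consequences. First, for pure strategies a tracking error costs utility at first order, since the variance can rise whenever the investor holds too much stock and fall whenever she holds too little. Second, the minimax identity fails on $\Pi_n$ for large $n$, with $\mathcal L(n,1)/\underline{\mathcal L}(n)\asymp\sqrt n/(\ln n)^2$. Third, a private lottery achieves the same worst-case order as knowledge of the model exactly when $k$ is at least of order $n/(\ln n)^4$. About $\log_2n$ coin tosses are thus necessary and sufficient.

The same bounds determine the effect of a fixed fee.

**Corollary 5.3.** *Assume (3.1), and let each trade multiply wealth by $e^{-\varepsilon}$. As $\varepsilon\downarrow0$, the least worst-case loss has order $\varepsilon^{1/3}$ over discrete pure strategies, and order $\varepsilon^{1/2}\ln(1/\varepsilon)$ over arbitrary lotteries on them.*

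*Proof.* The loss of a pure strategy is now $L_P+\varepsilon E_P[N]$. For the lower bounds, use Proposition 4.1 with $k=1$ and $Ch^3=\varepsilon$, and Proposition 4.2 with the least $J$ such that $C16^{-J}\le\varepsilon$. For the upper bounds, use Theorem 3.3 with $n=\lceil\varepsilon^{-2/3}\rceil$ and $n=\lceil\varepsilon^{-1/2}\ln(1/\varepsilon)\rceil$, respectively. ∎

On equally spaced dates, a lottery does not even improve the leading constant.

**Theorem 5.4.** *Assume (3.1), and allow trades only at multiples of $T/n$. With or without lotteries, the least worst-case loss is*
$$\frac{c\,\sigma\hat\pi(1-\hat\pi)\,\kappa\,T^{3/2}}{3\sqrt n}+O\Big(\frac1n\Big),$$
*where $\kappa$ is given by Lemma 2.1.*

*Proof.* Let $\delta=T/n$. The proportion chosen at a date before $T$ lies q.s. in $[0,1]$. Otherwise, continuing with constant variance would bring wealth to zero with positive probability.

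Consider one period, shifted to $[0,\delta]$, with initial deviation $y$. By (3.4), $E_P(y_t-y)^2\le C\delta$ and $E_P(y_t-y-b(y)B_t)^2\le C\delta^2$. Also $a\,dq=c(dq-\hat v\,dt)$ and $E_P[B_\delta^3]=3E_P\int_0^\delta B\,dq$. Hence, uniformly in $P$ and $y$,
$$E_P\int_0^\delta a_ty_t\,dq_t=cy\big(E_P[B_\delta^2]-\hat v\delta\big)+\frac c3b(y)E_P[B_\delta^3]+O(\delta^2),$$
$$\delta y^2/C-C\delta^2\le E_P\int_0^\delta y_t^2\,dq_t\le C\delta y^2+C\delta^2 .$$

For the upper bound, let $z$ be a minimizer in Lemma 2.1. For large $n$, reset the deviation to $y=b_0z\sqrt\delta/3$ at every date. By scaling, each period loses at most $\frac13cb_0\kappa\delta^{3/2}+C\delta^2$ under every prior.

For the lower bound, concatenate independent copies of a law with $E_P[B_\delta^2]=\hat v\delta$ and $E_P[B_\delta^3]\ge\kappa\delta^{3/2}-\delta^2$. Conditionally on the past, each period loses at least
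$$\tfrac13cb_0\kappa\delta^{3/2}-C|y|\delta^{3/2}+\delta y^2/C-C\delta^2\ \ge\ \tfrac13cb_0\kappa\delta^{3/2}-C\delta^2 .$$
This prior does not depend on the strategy, so the bound covers lotteries. Summing over the $n$ periods proves the theorem. ∎

The condition on $m/c$ in (3.1) cannot be dropped.

**Proposition 5.5.** *Suppose $m/c\notin(\underline\sigma^2,\overline\sigma^2)$. Let $v^\circ$ be the nearest endpoint, and assume $\pi^\circ=(m/v^\circ+c)/\sigma^2<1$. Then some pure strategy in $\Pi_n$ is within $C/n$ of the maximal G-utility.*

*Proof.* The growth rate of log wealth per unit time is $g(\pi,v)=m\pi+\frac{\sigma^2}2v\pi(\hat\pi-\pi)$, and
$$g(\pi,v^\circ)=g(\pi^\circ,v^\circ)-\tfrac{\sigma^2}2v^\circ(\pi-\pi^\circ)^2 .$$
So the maximal G-utility is at most $\ln x_0+Tg(\pi^\circ,v^\circ)$.

If $m/c\ge\overline\sigma^2$, then $\pi^\circ\ge\hat\pi$, and $g(\pi,v)\ge g(\pi,v^\circ)$ for $\pi\ge\pi^\circ$ and all allowed $v$. If $m/c\le\underline\sigma^2$, the same inequality holds for $0\le\pi\le\pi^\circ$. Use the construction of Proposition 5.2 with $\ell=0$, with $\pi^\circ$ in place of $\hat\pi$, and with $Y=Z-Z^h+h$ in the first case and $Y=Z-Z^h-h$ in the second. On $A$, the proportion stays on the required side of $\pi^\circ$ and within $2h$ of it. Since $P(A^c)\le Ch^2$, the loss is at most $Ch^2\le C/n$. ∎

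## 6. Generalization to Stochastic Interest and Power Utility

The proof of Theorem 3.3 used only the following facts:

- the dynamics (3.2), with $a=c-m\rho$ and $\underline\sigma^2<m/c<\overline\sigma^2$;
- the bounds $0<\hat\pi<1$;
- the definition $L_P=-E_P[\ln\Gamma_T]$.

The relation $\hat\pi=2c/\sigma^2$ served only to put the market in this form and to identify $L_P$ with the shortfall from the maximal G-utility. We now reduce two further problems to the same form. In each, loss means shortfall from the maximal G-utility of that problem.

In the stochastic interest model of [4, Section 5], the bond has return $r\,dt+\sigma_r\,dB_t$, and utility is the logarithm of undiscounted wealth.

**Theorem 6.1.** *Suppose $\sigma'=\sigma-\sigma_r>0$ and $c>2\sigma'\sigma_r$. Put*
$$c'=\sqrt{c^2-2c\sigma'\sigma_r},\qquad\hat\pi=\frac{c-\sigma'\sigma_r+c'}{\sigma'^2}.$$
*In place of (3.1), assume $\underline\sigma^2<m/c'<\overline\sigma^2$ and $0<\hat\pi<1$. Then the conclusions of Theorem 3.3 hold in the stochastic interest model.*

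*Proof.* The number $\hat\pi$ is a root of $c\pi-\frac12(\sigma_r+\sigma'\pi)^2$. So the terminal log wealth of this constant proportion is
$$\ln x_0+(r+m\hat\pi)T+(\sigma_r+\sigma'\hat\pi)B_T,$$
whose mean is the same under all priors. In units of the bond, the stock has return
$$m\,dt+\sigma'dB+(c-\sigma'\sigma_r)\,dq=\sigma'dB+\big(\sigma'^2\hat\pi-(c'-m\rho)\big)dq .$$
This is (3.2) with $(\sigma',c')$ in place of $(\sigma,c)$. By (3.3) with $a\equiv0$, the proportion $\hat\pi$ is optimal. The loss is therefore $-E_P[\ln\Gamma_T]$, and the proof of Theorem 3.3 applies. ∎

We return to the deterministic interest rate for the last result.

**Theorem 6.2.** *Let $U(x)=x^p/p$ with $p=1-\gamma<0$. In place of (3.1), assume $\underline\sigma^2<m/c<\overline\sigma^2$ and $\hat\pi:=2c/(\gamma\sigma^2)<1$. Then the conclusions of Theorem 3.3 hold for the G-utility $\mathcal E[U(X_T)]$.*

*Proof.* Put $\vartheta=p\sigma\hat\pi$ and $V_\gamma=U(x_0e^{m\hat\pi T})$. Direct calculation gives
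$$U(\hat X_T)=V_\gamma\Lambda,\qquad\Lambda=\exp\big(\vartheta B_T-\tfrac12\vartheta^2q_T\big).$$
Define $dP'=\Lambda\,dP$. By Girsanov's theorem, $B'=B-\vartheta q$ is a $P'$-martingale with quadratic variation $q$. The map from $P$ to the $P'$-law of $B'$ is a bijection of $\mathcal P$, whose inverse uses $-\vartheta$. The processes $B$ and $B'$ generate the same filtration, and (3.2) holds with $B'$ in place of $B$. Moreover,
$$V_\gamma-E_P[U(X_T)]=pV_\gamma\,E_{P'}\Big[\frac{1-\Gamma_T^p}p\Big],\qquad pV_\gamma>0 .$$

The inequalities $0\le e^x-1-x\le(e^{x/2}-e^{-x/2})^2$, with $x=p\ln\Gamma$, give
$$0\le\frac{1-\Gamma^p}p+\ln\Gamma\le\frac2{|p|}\Big((\Gamma^{p/2}-1)^2+(\Gamma^{-p/2}-1)^2\Big).\tag{6.1}$$
The left inequality and (3.3) with $a\equiv0$ show that $V_\gamma$ is the maximal G-utility. The same inequality transfers both lower bounds.

For the upper bound, use the lottery of Proposition 5.2, for which $|y|\le1$. By (3.5), each of the processes $H=\Gamma^{\pm p/2}$ satisfies $dH=Hy(\beta\,dB'+\beta'dq)$ with $\beta$ and $\beta'$ bounded. Since $H^2y^2\le2(H-1)^2+2y^2$, Gronwall's lemma yields
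$$E_{P'}[(H_T-1)^2]\le C\,E_{P'}\int y_t^2\,dt .$$
Average over the lottery, and apply (6.1) and both estimates of Proposition 5.2. ∎

## 7. Conclusion

Under (3.1), the optimal G-utility of [4] cannot be approached by finitely many trades at the classical rate. Pure strategies with $n$ trades lose order $n^{-1/2}$. A private lottery with $k$ outcomes divides this loss by order $\sqrt k$, until it reaches order $(\ln n)^2/n$. For each $n$, a single stochastic volatility model shows that no further improvement in order is possible.

We have identified the leading constant only for equally spaced dates. The constants for freely chosen trading times are not determined here, and we have not treated risk aversion below one or markets with several stocks.

## References

[1] Altarovici, A., Muhle-Karbe, J., Soner, H. M., 2015. Asymptotics for Fixed Transaction Costs. Finance and Stochastics 19, 363–414.

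[2] Atkinson, C., Wilmott, P., 1995. Portfolio Management with Transaction Costs: An Asymptotic Analysis of the Morton and Pliska Model. Mathematical Finance 5, 357–367.

[3] Cai, J., Rosenbaum, M., Tankov, P., 2017. Asymptotic Lower Bounds for Optimal Tracking: A Linear Programming Approach. Annals of Applied Probability 27, 2455–2514.

[4] Chen, Q., Song, Y., Wang, Z., Yuan, Z., 2022. The G-Martingale Approach for G-Utility Maximization. ArXiv preprint.

[5] Czichowsky, C., Huwyler, R., 2022. Robust Utility Maximisation under Proportional Transaction Costs for Càdlàg Price Processes. ArXiv:2211.00532.

[6] Dekel, O., Ding, J., Koren, T., Peres, Y., 2014. Bandits with Switching Costs: $T^{2/3}$ Regret. Proceedings of STOC 2014, 459–467.

[7] Denis, L., Hu, M., Peng, S., 2011. Function Spaces and Capacity Related to a Sublinear Expectation: Application to G-Brownian Motion Paths. Potential Analysis 34, 139–161.

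[8] Dolinsky, Y., Nutz, M., Soner, H. M., 2012. Weak Approximation of G-Expectations. Stochastic Processes and Their Applications 122, 664–675.

[9] Dow, J., Werlang, S., 1992. Uncertainty Aversion, Risk Aversion, and the Optimal Choice of Portfolio. Econometrica 60, 197–204.

[10] Epstein, L., Ji, S., 2013. Ambiguous Volatility and Asset Pricing in Continuous Time. Review of Financial Studies 26, 1740–1786.

[11] Fukasawa, M., 2011. Asymptotically Efficient Discrete Hedging. In Stochastic Analysis with Financial Applications, Birkhäuser, 331–346.

[12] Giles, M., 2008. Multilevel Monte Carlo Path Simulation. Operations Research 56, 607–617.

[13] Hu, M., 2009. Explicit Solutions of G-Heat Equation with a Class of Initial Conditions by G-Brownian Motion. ArXiv:0907.2748.

[14] Illeditsch, P., 2011. Ambiguous Information, Portfolio Inertia, and Excess Volatility. Journal of Finance 66, 2213–2247.

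[15] Karandikar, R., 1995. On Pathwise Stochastic Integration. Stochastic Processes and Their Applications 57, 11–18.

[16] McLeish, D., 2011. A General Method for Debiasing a Monte Carlo Estimator. Monte Carlo Methods and Applications 17, 301–315.

[17] Neufeld, A., Nutz, M., 2018. Robust Utility Maximization with Lévy Processes. Mathematical Finance 28, 82–105.

[18] Peng, S., 2019. Nonlinear Expectations and Stochastic Calculus under Uncertainty. Springer.

[19] Perninge, M., 2022. Non-Markovian Impulse Control under Nonlinear Expectation. ArXiv:2206.14785.

[20] Raiffa, H., 1961. Risk, Ambiguity, and the Savage Axioms: Comment. Quarterly Journal of Economics 75, 690–694.

[21] Rhee, C.-H., Glynn, P., 2015. Unbiased Estimation with Square Root Convergence for SDE Models. Operations Research 63, 1026–1043.

[22] Rogers, L. C. G., 2001. The Relaxed Investor and Parameter Uncertainty. Finance and Stochastics 5, 131–154.
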